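\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1.}}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Synchronization of polynomial oscillators by a single damper under
generic position and acceleration coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networks of identical oscillators $m_0\ddot x_i+f(x_i)=0$ with linear, symmetric position, velocity, and acceleration couplings are considered, where $f$ is an increasing polynomial of degree at least three. Suppose that the three coupling graphs have a connected union and that there is at least one damper. It is shown that, for given $m_0$, almost every choice of position and acceleration weights synchronizes the network from every initial state, for all such $f$ at once and for all damper strengths. Both graph conditions are necessary, and the corresponding statement for linear $f$ is false. The proof excludes undamped asynchronous motions through their singularities in complex time.
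\end{abstract}

\section{Introduction}

A group of $q\geq2$ identical harmonic oscillators joined by inerters, dampers, and springs obeys
\begin{equation}\label{eq:lin}
(M+m_0I)\ddot x+B\dot x+Kx+k_0x=0 .
\end{equation}
Here $m_0,k_0>0$, and $M,B,K$ are the Laplacians of three undirected graphs $\M,\B,\K$ on the nodes $1,\dots,q$, with positive edge weights $m_{ij},b_{ij},k_{ij}$. Tuna \cite{tuna20} determined when the differences $x_i-x_j$ decay. Let
\[
\Lambda=(M+m_0I)^{-1/2}\bigl(B+{\rm j}(K+k_0I)\bigr)(M+m_0I)^{-1/2}-{\rm j}\frac{k_0}{m_0}I ,
\]
where ${\rm j}^2=-1$, and order its eigenvalues by increasing real part.

\medskip
\noindent{\bf Test.} The network \eqref{eq:lin} synchronizes if and only if ${\rm Re}\,\lambda_2(\Lambda)>0$.
\medskip

Under this test a single damper may serve an entire network. However, as \cite{tuna20} points out, a coupling that works for one harmonic oscillator can fail for another, and that paper goes on to seek conditions under which the oscillator does not matter. The question becomes more pressing when the restoring force is nonlinear, for then there are no modes to test. The model is now
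\begin{equation}\label{eq:net}
(M+m_0I)\ddot x+B\dot x+Kx+f(x)=0 ,
\end{equation}
where the scalar function $f$ acts entrywise. For instance, let $x_i$ be the node flux of an LC tank whose inductor saturates and draws the current $f(x_i)$. Connecting such tanks by capacitors, resistors, and inductors produces \eqref{eq:net}. The usual model of saturation is the Duffing force $f(x)=k_0x+\beta x^3$ with $\beta>0$.

Our goal is to find couplings that synchronize \eqref{eq:net} without any knowledge of $f$ except that it is an increasing polynomial of degree at least three. We show that such couplings exist exactly when $\M\cup\B\cup\K$ is connected and $\B$ has an edge, and that in this case almost every coupling is one of them. The conclusion is global. The coupling may be arbitrarily weak and the nonlinearity arbitrarily strong.

For harmonic oscillators, velocity coupling was analyzed in \cite{ren08}, and position coupling was added in \cite{tuna17,tuna19}. The closest predecessor of our theorem is \cite[Thm.~1]{tunaSS}: for linear oscillators with $M=0$, synchronizing weights exist under the same two graph conditions. Linear networks with damped and undamped nodes are studied in \cite{koerts}. For nonlinear circuits, passivity and small-gain arguments give sufficient conditions in which the coupling has to offset the nonlinearity \cite{stan,dhople,torres}. A related problem, whether a few nodes can influence a whole Hamiltonian network, arises in heat conduction. There the graph is assumed to be reachable one new neighbor at a time \cite{cehr}, or the springs themselves are assumed to be anharmonic \cite{ce}. Joly \cite{joly} proved observability from one cell for generic vector fields with a given dependency graph. Such genericity does not cover a prescribed force shared by all the nodes. To our knowledge, synchronization by one damper on an arbitrary connected graph has not been established before for Duffing oscillators.

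We borrow two ideas. Describing a singularity by a leading balance and its exponents is the Kowalevski--Painlev\'e method \cite{goriely}; see \cite{fh} for rigorous results on scalar second order equations. Rescaling around a nearly extremal point is familiar from normal families \cite{zalcman} and from superlinear elliptic equations \cite{pqs}.

Section~\ref{sec:main} states the synchronization theorem, illustrates it, and reduces it to a theorem on undamped motions. Section~\ref{sec:complex} proves the latter. Section~\ref{sec:more} draws consequences for the limiting oscillation, for disturbances, and for controllability.

\section{The single damper}\label{sec:main}

In this section $f$ is a real polynomial of odd degree $d\geq3$ with positive leading coefficient. The state is $z=(x,v)$ with $v=\dot x$, the vector of all ones is $\one$, and $\Delta=\{(x,v):x,v\in{\rm span}\,\{\one\}\}$ is the plane of synchronous states.

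\begin{definition}
The network \eqref{eq:net} {\em synchronizes} if every solution approaches $\Delta$ as $t\to\infty$. The coupling is {\em generic} if the numbers $m_{ij}/m_0$ and $k_{ij}$, one for each edge of $\M$ and each edge of $\K$, are algebraically independent over $\Q$.
\end{definition}

For given graphs and $m_0$, almost every coupling is generic. By the Lindemann--Weierstrass theorem one may take these numbers to be any positive rational multiples of $e^{\sqrt2},e^{\sqrt3},e^{\sqrt5},\dots$

Let $F'=f$. The energy
\[
H=\tfrac12v^T(M+m_0I)v+\tfrac12x^TKx+\sum_iF(x_i)
\]
has compact sublevel sets and satisfies $\dot H=-v^TBv$. Solutions are therefore bounded in forward time, and LaSalle's invariance principle gives the following.

\begin{lemma}\label{lem:lasalle}
The limit set of a solution of \eqref{eq:net} is nonempty, compact, and connected. It consists of solutions of $(M+m_0I)\ddot x+Kx+f(x)=0$ with $\dot x_a\equiv\dot x_b$ for every edge $(a,b)$ of $\B$.
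\end{lemma}

We must thus exclude asynchronous motions, periodic or not, that stretch no damper. Here is the main result.

\begin{theorem}\label{thm:main}
Let $\M\cup\B\cup\K$ be connected and let $\B$ have at least one edge. For each odd $d\geq3$ there is a nonzero polynomial $P_d$ with rational coefficients, depending only on $d$ and the graphs, with the following property. If $P_d(m_{ij}/m_0,k_{ij})\neq0$, then for all positive damper weights and every real polynomial $f$ of degree $d$ with positive leading coefficient:
\begin{enumerate}
\item Every solution of \eqref{eq:net} approaches $\Delta$ or converges to an equilibrium.
\item If $f$ is increasing, the network synchronizes.
\end{enumerate}
In particular, a generic coupling synchronizes the network for every increasing polynomial $f$ of degree at least three.
\end{theorem}

Both graph conditions are necessary for synchronization. If the union is disconnected, one component can oscillate while the others rest. If $B=0$, the flow preserves volume and energy, so almost every state outside $\Delta$ is recurrent.

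Some weights do have to be excluded. Take four nodes, join nodes 1 and 2 to node 3 by equal springs, and put a damper between 3 and 4. For odd $f$ there are periodic solutions with $x_1=-x_2\not\equiv0$ and $x_3=x_4=0$.

Degree one has to be excluded too. Take four nodes and $m_0=1$. Join 1 and 2 by an inerter $m$ and a spring $k$, join 3 and 4 by a spring $k'$, and put a damper between 2 and 3. Suppose $k>(1+2m)k'$ and let
\[
k_0=\frac{k-(1+2m)k'}{m}.
\]
Then $(k_0+2k)/(1+2m)=k_0+2k'$, so $[-1\ \ 1\ \ 1\ \ {-1}]^T$ is an undamped mode of \eqref{eq:lin}. Every coupling in this open set therefore fails for some harmonic oscillator. Yet by Theorem~\ref{thm:main} almost every one of them synchronizes $f(x)=k_0x+\beta x^3$, with this very $k_0$, for all $\beta>0$.

Theorem~\ref{thm:main} rests on the next result, in which weights, coefficients, and time may be complex.

\begin{theorem}\label{thm:hidden}
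Let $d\geq3$ be odd, let $a\neq b$, and let every node be joined to $a$ or $b$ by a path in $\M\cup\K$. There is a nonzero polynomial $P$ with rational coefficients such that, if $P(m_{ij},k_{ij})\neq0$, then for every polynomial $f$ of degree $d$ every solution of
\begin{equation}\label{eq:lossless}
(I+M)\ddot x+Kx+f(x)=0,\qquad \dot x_a\equiv\dot x_b,
\end{equation}
is constant or satisfies $x_1\equiv\dots\equiv x_q$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescaling time turns the equation of Lemma~\ref{lem:lasalle} into \eqref{eq:lossless}, with $M/m_0$ in place of $M$. For each damper $(a,b)$ apply Theorem~\ref{thm:hidden} to the union of the components of $\M\cup\K$ containing $a$ and $b$. Let $P_d$ be the product of the resulting polynomials.

By the graph conditions these subnetworks cover all nodes, and any two are linked by a chain of overlapping ones. Hence each solution in a limit set is constant or lies in $\Delta$. The complex solutions of $Kx+f(x)=0$ form a bounded algebraic set, so there are finitely many equilibria. Being connected, a limit set thus lies in $\Delta$ or is a single equilibrium. If $f$ is increasing, the potential energy is strictly convex, and its only critical point is $x_*\one$, where $f(x_*)=0$.
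\end{proof}

\section{Singularities in complex time}\label{sec:complex}

We keep the graphs and the nodes $a,b$ of Theorem~\ref{thm:hidden}. We first show that, under weak coupling, solutions blow up in complex time with one of finitely many profiles. We then show that nodes which always blow up in the same way as $a$ move together with $a$. Generic weights finally force this group of nodes to contain its neighbors.

Write
\[
d=2r+1,\qquad\alpha=1/r,\qquad\gamma=\alpha(\alpha+1),
\]
so that $\alpha\leq1$ and $\alpha d=\alpha+2$. At the end of the section we reduce Theorem~\ref{thm:hidden} to the normal form
\begin{equation}\label{eq:normal}
(I+M)\ddot x=\gamma x^d+p(x)-Kx,\qquad\deg p<d ,
\end{equation}
with small $M$, $K$, and $p$. Powers act entrywise and $\|\cdot\|$ is the maximum norm or its operator norm. Let $\eps\in(0,\frac12]$ bound $\|M\|$, $\|K\|$, and the moduli of the coefficients of $p$. The letter $C$ denotes constants that may change from line to line. We measure states by
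\[
|z|=\max_j\max\{|x_j|,\,|v_j|^{1/(r+1)}\}.
\]
For $\rho\geq1$ the substitution
\begin{equation}\label{eq:scale}
X(s)=\rho^{-1}x(\rho^{-r}s)
\end{equation}
divides $|z|$ by $\rho$. It replaces $K$ by $\rho^{-2r}K$ and $p$ by $\rho^{-d}p(\rho\,\cdot)$, so it preserves both the form \eqref{eq:normal} and the bound $\eps$.

In the limit $\eps\to0$ we get the uncoupled equations $X_j''=\gamma X_j^d$, with first integrals $E_j(z)=v_j^2-\alpha^2x_j^{d+1}$. Let $\Gamma$ be the set of $2r$th roots of unity. If $E_j=0$ then $X_j'=\pm\alpha X_j^{r+1}$, whence
\begin{equation}\label{eq:zero}
X_j\equiv0\qquad\text{or}\qquad X_j(s)=c\,(s-s_j)^{-\alpha}\ \text{ with }c\in\Gamma .
\end{equation}

\begin{lemma}\label{lem:radius}
There are $c_0,C_0>0$, depending only on $q$ and $d$, such that the following hold for the solution of \eqref{eq:normal} with initial state $z$.
\begin{enumerate}
\item It is holomorphic in $|t|<c_0\max\{1,|z|\}^{-r}$.
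\item If it is holomorphic in $|t|<R$ with $R\leq1$, then $|z|\leq C_0R^{-\alpha}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from local existence for $|z|\leq1$ and \eqref{eq:scale}. For the second, assume $x\not\equiv0$ and fix $R'<R$. Let $t_1$ maximize $(R'-|t|)^\alpha\|x(t)\|$ on $|t|\leq R'$, and put $h=R'-|t_1|$ and $\xi=\|x(t_1)\|$. On $|t-t_1|\leq h/2$ we have $\|x\|\leq2\xi$, so Cauchy's estimate gives $\|\ddot x(t_1)\|\leq16h^{-2}\xi$. By \eqref{eq:normal},
\[
\gamma\xi^d\leq24h^{-2}\xi+C(1+\xi^{d-1}).
\]
Since $h\leq1$, this yields $h^\alpha\xi\leq C$. Letting $R'\to R$ we get $\|x(t)\|\leq C(R-|t|)^{-\alpha}$. Cauchy's estimate then gives $\|\dot x(0)\|\leq CR^{-\alpha-1}=CR^{-\alpha(r+1)}$.
\end{proof}

Substituting $x=\zeta t^{-\alpha}$ into the leading terms of \eqref{eq:normal} gives
\begin{equation}\label{eq:balance}
(I+M)\zeta=\zeta^d .
\end{equation}
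For $M=0$ the solutions form the finite set $\Omega=(\{0\}\cup\Gamma)^q$, and the Jacobian is invertible at each of them. Hence, for weights $m=(m_{ij})$ in a small polydisc about the origin, \eqref{eq:balance} has a unique solution $\zeta^\omega(m)$ near each $\omega\in\Omega$. It is holomorphic in $m$ and satisfies $\|\zeta^\omega-\omega\|\leq C\eps$. Because the Jacobian is invertible, its entries are algebraic over $\Q(m)$. They do not depend on $K$ or $p$.

\begin{lemma}\label{lem:profile}
For every sufficiently small $\kappa>0$ there is $\delta\in(0,1)$ such that the following holds when $\eps\leq\delta$. Let $x$ solve \eqref{eq:normal} in the disc $|t|<R\leq1$, let $|t_*|=R$, and put $u(t)=(t-t_*)^\alpha x(t)$ for some branch of the power. Then there is $\omega\in\Omega$ such that, on the radius ending at $t_*$:
\begin{enumerate}
\item $u(t)\to\zeta^\omega$ as $t\to t_*$.
\item If $\omega_j\neq0$, then $|u_j(t)-\omega_j|\leq\kappa$ whenever $|t-t_*|\leq\delta R$.
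\end{enumerate}
Moreover, $\omega\neq0$ if $t_*$ is a singular point of $x$.
\end{lemma}

\begin{proof}
Translate and rotate time, and multiply $x$ by the matching constant of modulus one. We may then assume that $t_*=0$, the disc is $|t-R|<R$, and $u=t^\alpha x$ on $(0,R]$.

{\em Step 1: limits on a half-plane.} Consider a sequence of such solutions $x^n$ with $\eps_n\to0$, and times $t_n>0$ with $t_n/R_n\to0$. By Lemma~\ref{lem:radius} and Montel's theorem, a subsequence of $t_n^\alpha x^n(t_ns)$ converges locally uniformly on ${\rm Re}\,s>0$ to an uncoupled solution $X$ whose state satisfies $|Z(s)|\leq C_0({\rm Re}\,s)^{-\alpha}$. Letting $s\to+\infty$ shows that all $E_j$ vanish. By \eqref{eq:zero}, the limit of $u_j^n(t_ns)$ is either zero or
\begin{equation}\label{eq:limit}
c\Bigl(\frac{s}{s+\tau}\Bigr)^{\alpha},\qquad c\in\Gamma,\quad{\rm Re}\,\tau\geq0 .
\end{equation}

{\em Step 2: trapping.} If \eqref{eq:limit} is at distance at least $\kappa$ from $\Gamma$ at $s=1$, then $|\tau|\geq\tau_0$ for some $\tau_0=\tau_0(\kappa)>0$. Its modulus for $s>0$ is then at most $(s/\tau_0)^\alpha$. Choose $\theta\in(0,1)$ with $(\theta/\tau_0)^\alpha<\kappa$. Arguing by contradiction with Step~1, we find $\delta$ such that, for $\eps\leq\delta$ and $0<t\leq\delta R$,
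\begin{equation}\label{eq:trap}
{\rm dist}\,(u_j(t),\Gamma)>\kappa\quad\Longrightarrow\quad|u_j|\leq\kappa\ \text{ on }[\theta^2t,\theta t].
\end{equation}
For $\kappa<\frac12$, the inequality $|u_j|\leq\kappa$ implies the premise of \eqref{eq:trap} again. So if the premise holds once, then $|u_j|\leq\kappa$ for all small $t$, and we set $\omega_j=0$. Otherwise, by continuity, $u_j$ stays within $\kappa$ of a single $\omega_j\in\Gamma$ throughout $(0,\delta R]$. This proves claim~2.

{\em Step 3: convergence.} Let $\partial=d/d\sigma$ with $\sigma=\log t$, and let $Q(\lambda)=(\lambda-\alpha)(\lambda-\alpha-1)$. Equation \eqref{eq:normal} becomes $(I+M)Q(\partial)u=\gamma u^d+o(1)$ as $\sigma\to-\infty$. Since $Q(0)=\gamma$, the bounded function $w=u-\zeta^\omega$ satisfies
\[
\bigl(Q(\partial)-\gamma d\,\omega_j^{d-1}\bigr)w_j=g_j,\qquad|g_j|\leq C(\kappa+\eps)\|w\|+o(1).
\]
The characteristic roots are $\alpha,\alpha+1$ if $\omega_j=0$, and $-1,2\alpha+2$ otherwise. None is on the imaginary axis. So the operator has a Green's function that decays exponentially, together with its derivative, and its homogeneous solutions that are bounded at $-\infty$ tend to zero there. Consequently
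\[
\limsup_{\sigma\to-\infty}\,(\|w\|+\|\partial w\|)\leq C\limsup_{\sigma\to-\infty}\|g\|\leq C(\kappa+\eps)\limsup_{\sigma\to-\infty}\|w\|,
\]
with $C$ depending only on $q,d$. For small $\kappa$ and $\delta$ this forces $w\to0$ and $\partial w\to0$, which proves claim~1.

Finally, if $\omega=0$ then $\zeta^\omega=0$ and $|z(t)|=o(t^{-\alpha})$. By Lemma~\ref{lem:radius}, the disc of convergence about a small $t>0$ then contains the origin, which is therefore not singular.
\end{proof}

In the next three lemmas the weights $m_{ij},k_{ij}$ of \eqref{eq:normal} are algebraically independent over $\Q$, and $\eps$ is below a threshold that depends only on $d$ and the graphs. We call the node set of a component of $\M$ a {\em block}. An isolated node of $\M$ is a block.

\begin{lemma}\label{lem:block}
Let $\zeta=\zeta^\omega(m)$.
\begin{enumerate}
\item If $\zeta_i=0$, then $\zeta$ vanishes on the block of $i$.
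\item If $\zeta_i=\zeta_j$ with $i\neq j$, then $\zeta$ is constant, and equal to $\omega$, on the union of the blocks of $i$ and $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
A nonzero holomorphic function that is algebraic over $\Q(m)$ satisfies a polynomial equation over $\Q[m]$ with nonzero constant term. It therefore cannot vanish at an algebraically independent $m$. So the assumed equality holds throughout the polydisc.

Let $J=\{i\}$ in the first case and $J=\{i,j\}$ in the second. Setting $m=0$ shows that $\omega$ has a single value $c$ on $J$, with $c=0$ in the first case. Suppose $\omega_l\neq c$ for a node $l$ in a block meeting $J$. Take a shortest path in $\M$ from $J$ to $l$, say starting at $i$. Give its edges small nonzero weights and all other edges weight zero. In the second case $j$ is now isolated, so $\zeta_j=c$. Thus $\zeta_i=c$ in both cases. Since $c^d=c$, equation \eqref{eq:balance} at $i$ forces the value $c$ at the next node of the path, and so on up to $l$. Letting the weights tend to zero gives $\omega_l=c$, a contradiction.

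Hence $\omega$ is constant on the blocks meeting $J$. It solves \eqref{eq:balance} there, so $\zeta=\omega$ on these blocks by uniqueness.
\end{proof}

Let $W\subset\mathbb C^{2q}$ be the set of initial states whose solutions satisfy $v_a\equiv v_b$. It is the common zero set of $v_a-v_b$ and all its time derivatives, which are polynomials in $z$. So $W$ is algebraic, and it is invariant under analytic continuation of solutions.

A {\em profile} is a vector $\zeta^\omega$ that Lemma~\ref{lem:profile} assigns to a solution starting in $W$, with radius of convergence $R\leq1$, at a singular point on its circle of convergence. Profiles are nonzero.

\begin{lemma}\label{lem:ends}
Every profile satisfies $\zeta_a=\zeta_b\neq0$.
\end{lemma}

\begin{proof}
Since $x_a-x_b$ is constant, $\zeta_a=\zeta_b$. Suppose that both vanish. By Lemma~\ref{lem:block} the set $S=\{j:\zeta_j=0\}$ is a union of blocks. Parametrize the radius by $s=|t-t_*|$. We have $x=O(s^{-\alpha})$ and $x_S=o(s^{-\alpha})$. Hence for each $\lambda>0$ there is $s_1>0$ such that, for $s\leq s_1$,
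\[
\|\ddot x_S\|\leq C\|x_S\|^d+Cs^{-\alpha}\leq\lambda s^{-2}\|x_S\|+Cs^{-\alpha}.
\]
Integrating twice gives $\|x_S(s)\|\leq C+\lambda\int_s^{s_1}\|x_S(s')\|\,ds'/s'$. By Gronwall's inequality $x_S=O(s^{-\lambda})$. Taking $\lambda\leq\alpha/d$ we also get $\ddot x_S=O(s^{-\alpha})$, so $v_S=O(\log(1/s))$. As $\lambda$ is arbitrary, every polynomial in $(x_S,v_S)$ is $o(s^{-\alpha})$.

Let $L_0$ be the union of the blocks of $a$ and $b$. Let $L_{n+1}$ be the union of the blocks outside $L_0\cup\dots\cup L_n$ that are joined to $L_n$ by an edge of $\K$. These layers cover all nodes. Let $L_h$ be the first layer not contained in $S$, so $h\geq1$. Put $A=(I+M)^{-1}$, which is block diagonal, and let $\Pi_n$ be the coordinate projection onto $L_n$. With $e_i$ the $i$th unit vector, define the row vectors
\[
\ell_0=(e_a-e_b)^T,\qquad\ell_{n+1}=-\ell_nAK\Pi_{n+1}.
\]
The accelerations in $L_n$ are polynomials in the positions in $L_{n-1}\cup L_n\cup L_{n+1}$, and $L_{n+1}$ enters only through $-AKx$. By induction,
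\[
\frac{d^{2n}}{dt^{2n}}(x_a-x_b)=\ell_nx+\bigl(\text{a polynomial in the states of }L_0\cup\dots\cup L_{n-1}\bigr).
\]
For $n=h$ the left side is zero and the last term is $o(s^{-\alpha})$. Therefore $\ell_h\zeta=0$.

Now $\ell_h\zeta$ is a polynomial in the $k_{ij}$ whose coefficients are algebraic over $\Q(m)$, so all these coefficients vanish. Choose $j_h\in L_h$ with $\zeta_{j_h}\neq0$. Working backwards, choose edges $(i_n,j_{n+1})$ of $\K$ for $0\leq n<h$, with $i_n\in L_n$ and $j_{n+1}\in L_{n+1}$, such that $j_n$ and $i_n$ share a block for $1\leq n<h$. The product of the weights of these edges has the coefficient
\[
(A_{ai_0}-A_{bi_0})\,A_{j_1i_1}\cdots A_{j_{h-1}i_{h-1}}\,\zeta_{j_h}.
\]
If $i,j$ share a block, $A_{ji}$ is a nonzero element of $\Q(m)$. Indeed, keep only the weights on a path from $j$ to $i$; their product is then the lowest order term of $A_{ji}$ in the series $I-M+M^2-\cdots$. The first factor is also a nonzero element of $\Q(m)$, as one sees by keeping a shortest path from $\{a,b\}$ to $i_0$, which contains only one of $a,b$. The coefficient is thus nonzero, a contradiction.
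\end{proof}

Define
\[
U=\{j:\ \zeta_j=\zeta_a\text{ for every profile }\zeta\},\qquad y(z)=(x_j-x_a)_{j\in U}.
\]
By Lemmas~\ref{lem:block} and \ref{lem:ends}, $U$ is a union of blocks and contains $a$ and $b$. Moreover, for every profile $\zeta^\omega$, the entries of $\omega$ on $U$ are one and the same element of $\Gamma$.

The next lemma, of Liouville type, is the central step. Its difficulty is that agreement at each singularity carries no obvious uniformity over the noncompact set $W$.

\begin{lemma}\label{lem:liouville}
The function $y$ is bounded on $W$. Consequently it is constant along every solution in $W$.
\end{lemma}

\begin{proof}
By Chevalley's theorem, the image of a complex algebraic set under a scalar polynomial is finite or cofinite in $\mathbb C$. So if $y$ is bounded it takes finitely many values on $W$, and the second claim follows.

Suppose that no threshold on $\eps$ ensures the first claim. Then there are systems with $\eps_n\to0$ and a common set $U$ such that $y$ is unbounded on each of the corresponding sets $W_n$. We pass to subsequences freely.

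{\em Step 1: a nearly extremal state.} Put $\beta_n=\eps_n^{1/(d+2)}$ and
\[
N_n(z)=\max\bigl\{\beta_n|z|,\ |E_1(z)|^{1/(d+1)},\dots,|E_q(z)|^{1/(d+1)}\bigr\}.
\]
Like $|z|$, this quantity is divided by $\rho$ under \eqref{eq:scale}. On the nonempty set $\{z\in W_n:\|y(z)\|\geq n\}$ the ratio $\|y\|/N_n$ is at most $2/\beta_n$. Choose $z_n$ in this set so that the ratio is within a factor $1+1/n$ of its supremum there. Then
\begin{equation}\label{eq:extremal}
\frac{\|y(z)\|}{\|y(z_n)\|}\leq\Bigl(1+\frac1n\Bigr)\max\Bigl\{1,\frac{N_n(z)}{N_n(z_n)}\Bigr\}\qquad\text{for all }z\in W_n .
\end{equation}
Let $x^n$ be the solution from $z_n$ and let $\rho_n=|z_n|\geq n/2$. Define
\[
X^n(s)=\rho_n^{-1}x^n(\rho_n^{-r}s),\qquad\nu_n=\frac{\|y(z_n)\|}{\rho_n},\qquad\eta_j^n=\frac{X_j^n-X_a^n}{\nu_n}\quad(j\in U),
\]
and let $Z^n$ be the state of $X^n$. Then $|Z^n(0)|=\|\eta^n(0)\|=1$. We may assume that $Z^n(0)$ converges, that $\nu_n\to\nu\in[0,2]$, and that
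\[
\vartheta_n:=\beta_n/N_n(Z^n(0))\to\vartheta\in[0,1].
\]

{\em Step 2: the limit equation.} Let $X$, with state $Z$, be the uncoupled solution starting from $\lim Z^n(0)$. Let $G$ be the largest domain, star-shaped about $0$, on which it is holomorphic. By continuous dependence, $X^n\to X$ uniformly on compact subsets of $G$. On such subsets
\[
E_i(Z^n(s))-E_i(Z^n(0))=O(\eps_n)=o(\beta_n^{d+1}),
\]
while $N_n(Z^n(0))\geq\beta_n$. Hence $N_n(Z^n(s))/N_n(Z^n(0))\leq\max\{1+o(1),\,\vartheta_n|Z^n(s)|\}$. By \eqref{eq:extremal} and Montel's theorem we may assume that $\eta^n\to\eta$ on $G$, where
\begin{equation}\label{eq:growth}
\|\eta(0)\|=1,\qquad\|\eta(s)\|\leq\max\{1,\ \vartheta|Z(s)|\}.
\end{equation}
For $j\in U$, subtract the equation of $X_a^n$ from that of $X_j^n$ and divide by $\nu_n$. Since $U$ is a union of blocks, the terms coming from $M$ involve only differences within $U$, and are $O(\eps_n)$ on compact sets. So are the terms coming from $p$. Those coming from $K$ are $O(\eps_n\rho_n^{1-2r}/n)$. In the limit,
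\begin{equation}\label{eq:eta}
\eta_j''=\gamma\Bigl(\sum_{i=0}^{d-1}X_j^{\,i}X_a^{d-1-i}\Bigr)\eta_j,\qquad X_j=X_a+\nu\eta_j\qquad(j\in U).
\end{equation}

{\em Step 3: a common singularity.} By Lemma~\ref{lem:radius}, for large $n$ the radius of convergence of $x^n$ is less than one and lies between $c_0\rho_n^{-r}$ and $C_0^r\rho_n^{-r}$. Pick a singular point $t_n$ on its circle of convergence. We may assume $\rho_n^rt_n\to s_*\neq0$. By the same lemma the $X^n$ are locally bounded in $|s|<|s_*|$, so this disc lies in $G$.

We may also assume that the profile at $t_n$ has a value $c\in\Gamma$ on $U$ that is independent of $n$, and that the chosen branches of the power converge. The estimate in claim~2 of Lemma~\ref{lem:profile} is invariant under \eqref{eq:scale}. For each $\kappa$ it holds for all large $n$ with the same $\delta$, so it passes to the limit. Thus
\begin{equation}\label{eq:common}
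(s-s_*)^\alpha X_j(s)\to c\quad\text{as }s\to s_*\text{ radially, for all }j\in U.
\end{equation}
In particular $X_a$ is not constant.

{\em Step 4: the case $\vartheta=0$.} By \eqref{eq:growth} and the maximum modulus principle, some $\eta_j$ is a constant of modulus one. Then \eqref{eq:eta} gives $\sum_i(X_a+\nu\eta_j)^iX_a^{d-1-i}\equiv0$. The left side is a polynomial in $X_a$ with leading term $dX_a^{d-1}$. So $X_a$ is constant, a contradiction.

{\em Step 5: the case $\vartheta>0$.} Now $N_n(Z^n(0))\to0$, so all the energies $E_i$ of $X$ vanish and every $X_i$ has the form \eqref{eq:zero}. Hence $G$ is the plane minus finitely many radial slits. Moreover $Z\to0$ along any unbounded ray from $0$ in $G$, and $|Z(s)|=O(|s-s_*|^{-\alpha})$ near $s_*$. By \eqref{eq:common}, $X_j=c(s-s_*)^{-\alpha}$ for all $j\in U$. Since $\gamma d=(\alpha+1)(\alpha+2)$, equation \eqref{eq:eta} is an Euler equation with solutions
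\[
\eta_j=c_j'(s-s_*)^{-\alpha-1}+c_j''(s-s_*)^{\alpha+2}.
\]
The bound \eqref{eq:growth} gives $c_j'=0$ as $s\to s_*$, and $c_j''=0$ as $s\to\infty$. This contradicts $\|\eta(0)\|=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
First consider \eqref{eq:normal} with algebraically independent weights and small $\eps$. We claim that $U$ contains every node. Otherwise, since $U$ is a union of blocks containing $a$ and $b$, there is an edge $(i,l)$ of $\K$ with $i\in U$ and $l\notin U$. Choose $j\in U\setminus\{i\}$, and a solution in $W$ with a profile $\zeta$ such that $\zeta_l\neq\zeta_i$.

By Lemma~\ref{lem:liouville} all nodes of $U$ have the same acceleration, and $x_j=x_i+c$ for a constant $c$. In particular $M\ddot x$ vanishes on $U$. Subtracting the $j$th equation from the $i$th gives
\[
\gamma\bigl(x_i^d-(x_i+c)^d\bigr)+p(x_i)-p(x_i+c)=(Kx)_i-(Kx)_j .
\]
If $c\neq0$, the left side is a polynomial of degree $d-1$ in $x_i$. As $\zeta_i\neq0$, it grows like $|t-t_*|^{-2}$ at the singularity, whereas the right side is $O(|t-t_*|^{-\alpha})$. Thus $c=0$, and then $(K\zeta)_i-(K\zeta)_j=0$. This is a linear relation among the spring weights with coefficients algebraic over $\Q(m)$. The coefficient of $k_{il}$ is $\zeta_i-\zeta_l\neq0$, which contradicts independence. The claim follows, and Lemma~\ref{lem:liouville} now gives
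\begin{equation}\label{eq:equalv}
v\in{\rm span}\,\{\one\}\quad\text{for all }(x,v)\in W.
\end{equation}

We next remove the smallness assumption. Call a complex weight vector $(m,k)$ with $\det(I+M)\neq0$ {\em bad} if, for some $f$ of degree $d$, \eqref{eq:lossless} has a solution with $\dot x(0)\notin{\rm span}\,\{\one\}$. The time derivatives of $v_a-v_b$ are polynomials over $\Q$ in $m$, $k$, $1/\det(I+M)$, the coefficients of $f$, and $z$. By Hilbert's basis theorem, finitely many of them express the condition $v_a\equiv v_b$. By Chevalley's theorem, eliminating $f$ and $z$ shows that the bad set is a finite Boolean combination of zero sets of polynomials over $\Q$. Such a set either lies in the zero set of a nonzero polynomial over $\Q$, or contains every algebraically independent vector.

Suppose the latter. Take an algebraically independent $(m,k)$ with $m$ as small as we please, and a polynomial $f$ that makes it bad. Substitute $x(t)=\xi X(\lambda t)$, where $\lambda$ is a large integer. This replaces $K$ by $K/\lambda^2$ and $f$ by $f(\xi\,\cdot)/(\xi\lambda^2)$. Choose $\xi\in\mathbb C$ so that the new leading coefficient is $-\gamma$. As $\lambda\to\infty$ we have $|\xi|\to\infty$, and the other coefficients tend to zero. We obtain \eqref{eq:normal} with arbitrarily small $\eps$ and algebraically independent weights, in contradiction with \eqref{eq:equalv}.

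So a nonzero polynomial over $\Q$ vanishes on the bad set. Let $P$ be its product with $\det(I+M)$. If $P\neq0$, every solution of \eqref{eq:lossless} has the form $x_i=x_1+c_i$ with constants $c_i$. Then $M\ddot x=0$ and $Kx$ is constant, so $f(x_1+c_i)-f(x_1)$ is constant in time. Since $d\geq3$, either $x_1$ is constant or every $c_i$ is zero.
\end{proof}

\section{Limiting motion, disturbances, and control}\label{sec:more}

Throughout this section $f$ is an increasing polynomial of degree $d\geq3$, and $x_*$ is its real zero. A network could synchronize merely by coming to rest. The eigenvalue test of \cite{tuna20}, applied to the linearization, makes this exceptional.

\begin{corollary}
Assume the hypotheses of Theorem~\ref{thm:main}, including $P_d\neq0$. Suppose that $k_0:=f'(x_*)>0$ and ${\rm Re}\,\lambda_2(\Lambda)>0$. Then from almost every initial state the solution approaches a nonconstant periodic orbit in $\Delta$. The eigenvalue condition holds automatically if $M=0$ and the coupling is generic.
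\end{corollary}

\begin{proof}
Each limit set lies in a level set of $H$ in $\Delta$, which is a periodic orbit or the equilibrium. The linearization at the equilibrium is \eqref{eq:lin} and synchronizes. It thus has two imaginary eigenvalues, belonging to $\Delta$, and $2q-2$ eigenvalues with negative real part. So $\Delta$ is a center manifold, on which the equilibrium is stable. Every solution starting nearby is then exponentially asymptotic to a solution in $\Delta$ \cite{carr}. If the former tends to the equilibrium, the latter must be the equilibrium, since the other solutions in $\Delta$ are periodic. Hence the solutions that come to rest lie on the stable manifold, which has dimension $2q-2$ and measure zero.

Let $M=0$ and let $D$ be the incidence matrix of $\B$. By \cite[Lem.~3]{tunaSS}, the eigenvalue condition says that $K$ has no eigenvector in ${\rm null}\,D^T\setminus{\rm span}\,\{\one\}$. Equivalently, $[D\ \ KD\ \cdots\ K^{q-1}D]$ has rank $q-1$. By \cite[Thm.~1]{tunaSS} this holds for some weights under our graph conditions. So some minor of order $q-1$ is a nonzero integer polynomial in the $k_{ij}$, and it does not vanish at generic weights.
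\end{proof}

The next estimate gives an average rate of synchronization. It also covers small mismatches and small nonpolynomial terms, which can be regarded as disturbances along a bounded solution.

\begin{corollary}
Assume the hypotheses of Theorem~\ref{thm:main}, including $P_d\neq0$. For each $R>0$ there are $C,\mu>0$ with the following property. Replace the right side of \eqref{eq:net} by a measurable force of norm at most $\eps$. Then every solution with $\|z(t)\|\leq R$ for all $t\geq0$ satisfies
\[
\frac1T\int_0^T{\rm dist}\,(z(t),\Delta)^\mu\,dt\leq C\Bigl(\frac1T+\eps\Bigr)\qquad(T>0).
\]
\end{corollary}

\begin{proof}
Let $\Phi$ be the time-one map of \eqref{eq:net}. The function $H-H\circ\Phi$ is real analytic and nonnegative. It vanishes exactly when $Bv\equiv0$ on $[0,1]$, which by the proof of Theorem~\ref{thm:main} means $z\in\Delta$. By \L ojasiewicz's inequality \cite{bm}, $H-H\circ\Phi\geq c\,{\rm dist}\,(\cdot,\Delta)^\mu$ on $\|z\|\leq R$ for some $c,\mu>0$. A disturbed solution has $z(t+1)=\Phi(z(t))+O(\eps)$. Hence
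\[
c\,{\rm dist}\,(z(t),\Delta)^\mu\leq H(z(t))-H(z(t+1))+C\eps ,
\]
and it remains to integrate over $[0,T]$.
\end{proof}

Finally, Theorem~\ref{thm:hidden} yields controllability from one node for linear springs on an arbitrary connected graph. This case lies outside the criteria of \cite{ce,cehr}.

\begin{corollary}
Let $\K$ be connected, with algebraically independent positive weights, and let $a$ be any node. Then a scalar input $\phi$ can steer $m_0\ddot x+Kx+f(x)=e_a\phi$ from any state to any other in finite time.
\end{corollary}

\begin{proof}
Under the feedback $\phi=-\dot x_a$, limit sets consist of unforced solutions with $\dot x_a\equiv0$. Adjoin an isolated node $b$ resting at $x_*$. By Theorem~\ref{thm:hidden} these solutions are constant, so every state is driven towards the equilibrium $(x_*\one,0)$.

By \cite[Lem.~1]{tunaSS}, a connected graph has weights for which no Laplacian eigenvector has a zero entry. So $\det[e_a\ \ Ke_a\ \cdots\ K^{q-1}e_a]$ is a nonzero integer polynomial in the weights. The linearization at the equilibrium is therefore controllable, and all nearby states can be steered exactly to the equilibrium. Hence so can all states. By the symmetry $(t,x,v)\mapsto(-t,x,-v)$, the equilibrium can in turn be steered to any state.
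\end{proof}

\section{Conclusion}

For identical oscillators with an increasing polynomial force of degree at least three, a connected coupling with one damper gives global synchronization for almost all weights. The exceptional weights can be excluded once and for all, without knowing the force. For harmonic oscillators this is in general impossible. We have not determined the exceptional set exactly, and we have proved attraction to $\Delta$, not its Lyapunov stability. The proof relies on the scaling of a polynomial at infinity, so it does not cover forces such as that of the pendulum.

\end{document}
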